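# The approximation threshold for joint clustering and partial ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the preordering problem, every ordered pair of elements has a real value, and the task is to find a transitive relation of maximum total value. A solution is a clustering together with a partial order on the clusters. The best known polynomial time guarantee is 1/4 of the optimum. We determine the approximability of the problem under the Unique Games Conjecture. We define a constant $\alpha^*$ by an extremal problem on superadditive matrices, give a deterministic $(\alpha^*-\varepsilon)$-approximation, and prove that an $(\alpha^*+\varepsilon)$-approximation is Unique Games hard. We also show that $0.4028<\alpha^*<0.4108$.

## 1 Introduction

Many relations learned from data are transitive without being symmetric or antisymmetric. Entailment between phrases and subsumption between concepts are two examples. Predictions made one pair at a time are rarely transitive, so they have to be reconciled afterwards. For symmetric relations this step is correlation clustering. Without symmetry it is the **preordering problem**: given a finite set $V$ and rational values $c_{uv}$ for the ordered pairs of distinct elements, find a reflexive and transitive relation $\preceq$ maximising
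$$\sum_{u\ne v,\;u\preceq v}c_{uv}.$$

Irmai, Moeller and Andres (2025) obtain a quarter of the optimum with a directed cut. To our knowledge no better guarantee has been given, and it has been unknown how far this one can be improved. We answer that question.

**Theorem 1.** *There is a constant $\alpha^*$ with*
$$0.4028\ldots=\frac{4}{3+4\sqrt3}\ \le\ \alpha^*\ <\ 0.4108$$
*such that the following hold for every $\varepsilon>0$.*

1. *A deterministic polynomial time algorithm finds a preorder whose value is at least $\alpha^*-\varepsilon$ times the optimum.*
2. *Under the Unique Games Conjecture, achieving the ratio $\alpha^*+\varepsilon$ is NP-hard.*

*Both statements also hold if solutions are required to be partial orders.*

The contributions of the paper are:

- A characterisation of the threshold $\alpha^*$, with numerical bounds that differ by less than two per cent. We do not obtain a closed form.
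- An algorithm approaching the threshold, and a simple rounding rule with ratio $0.4028$.
- A matching reduction from Unique Games, based on a dictatorship test for transitive relations.

### 1.1 Motivating use case

Suppose a classifier estimates the probability $p_{uv}$ that phrase $u$ entails phrase $v$. It may find that *buy* and *purchase* entail each other and that *buy* entails *own*, yet doubt that *purchase* entails *own*. If the estimates are treated as independent, the most probable transitive relation solves the preordering problem with $c_{uv}=\log\bigl(p_{uv}/(1-p_{uv})\bigr)$. Its equivalence classes are sets of paraphrases, ordered from specific to general. Its value is the log-likelihood gained over predicting no entailments at all. Berant, Dagan and Goldberger (2011) learn entailment graphs with an objective of this form.

### 1.2 Related work

Wakabayashi (1998) proves that preordering is NP-hard, and Weller et al. (2012) show this for values in $\{-1,1\}$. Müller (1996) studies the version for partial orders. The closest work is that of Irmai, Moeller and Andres (2025), who give the ratio 1/4 for both versions and study the linear program we use. Chakraborty et al. (2015) obtain 1/4 for the maximum transitive subgraph problem, and Stein, Irmai and Andres (2026) give partial optimality conditions.

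Our explicit rule takes the better of a rounded linear program and a random directed cut. Grandoni, Kociumaka and Włodarczyk (2015) use a similar combination for restricted maximum acyclic subgraph.

Optimal hardness results matching a relaxation are known for large classes of constraint satisfaction problems (Raghavendra, 2008; Kumar et al., 2011). Those reductions choose freely which variables to constrain. In preordering the variables are pairs and every triple of elements is constrained, so a different construction is needed. We borrow two ideas. Acyclic instances that look unordered to solutions of bounded complexity appear in Charikar, Makarychev and Makarychev (2007) and in Guruswami, Manokaran and Raghavendra (2008). The analysis of biased long codes through the theorems of Russo and Friedgut is due to Dinur and Safra (2005), and is also used by Khot and Regev (2008).

### 1.3 Layout of the article

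Section 1.4 collects the results we cite. Section 2 defines and bounds $\alpha^*$, and Section 3 gives the algorithm. Section 4 transfers the definition of $\alpha^*$ to a linearly ordered set of layers. Section 5 builds the dictatorship test on these layers, and Section 6 gives the reduction. Section 7 concludes.

### 1.4 Background

We write $[m]=\{1,\dots,m\}$ and identify families of sets with their indicator functions.

A **unique game** is a bipartite multigraph with a permutation $\pi_e$ of $[r]$ on each edge. A labelling of the vertices by $[r]$ satisfies $e$ if $\pi_e$ maps the label of the right endpoint to that of the left endpoint. The value of the game is the largest fraction of edges satisfied by a labelling. The **Unique Games Conjecture** (Khot, 2002) states that for every $\delta>0$ there is an $r$ for which it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$.

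We use four published results.

**Fact A** (Kallenberg, 2005, Chapter 7). Let $(Y_{ab})_{1\le a<b}$ be an infinite random array with values in a finite set. Suppose it is *contractable*, meaning that passing to an increasing subsequence of indices preserves its law. Then it has the law of $\bigl(f(U,U_a,U_b,U_{ab})\bigr)_{a<b}$, for a measurable $f$ and independent uniform variables $U,U_a,U_{ab}$.

**Fact B** (Witsenhausen, 1975). Let $(X_e,Y_e)$ be finitely many independent pairs. If $\operatorname{Var}\mathbb E[g(X_e)\mid Y_e]\le\rho^2\operatorname{Var}g(X_e)$ for all $e$ and $g$, then $\operatorname{Var}\mathbb E[g(X)\mid Y]\le\rho^2\operatorname{Var}g(X)$ for all functions $g$ of the whole vector $X$.

**Fact C** (Mossel, Oleszkiewicz and Sen, 2013). Let $s$ be uniform in $[k]^R$. Obtain $s'$ by resampling each coordinate independently with probability $a>0$. If $A_1,A_2\subseteq[k]^R$ have density at least $b>0$, then $\Pr(s\in A_1,\,s'\in A_2)\ge\eta$, where $\eta>0$ depends only on $k,a,b$.

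**Fact D** (Russo, 1982; Friedgut, 1998). The *total influence* of a family of subsets of $[R]$ is the expected number of coordinates whose flip changes membership, under the $p$-biased measure. For an upward closed family, it equals the derivative of the family's measure in $p$. If $p\in[a,1-a]$ with $a>0$, and the total influence is at most $b$, then the family agrees, outside measure $\gamma$, with a family depending on at most $M(a,b,\gamma)$ coordinates.

## 2 Templates and the threshold constant

This section defines $\alpha^*$ and proves the numerical bounds of Theorem 1.

### 2.1 Formal definition

The standard relaxation gives each pair a length $d(u,v)\in[0,1]$, where length 0 stands for $u\preceq v$:
$$\max\ \sum_{u\neq v}c_{uv}\bigl(1-d(u,v)\bigr)\quad\text{subject to}\quad d(u,v)\le d(u,w)+d(w,v).\tag{1}$$
We round it by giving the elements random labels. A matrix indexed by the labels determines how long a pair may be and still be accepted.

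**Definition 2.** A **template** on $[m]$ is a function $\tau:[m]^2\to[0,1]$ such that
$$\tau(a,b)>0\ \text{ and }\ \tau(b,b')>0\quad\Longrightarrow\quad\tau(a,b')\ge\tau(a,b)+\tau(b,b').$$
Let $\hat\tau(a,b')$ be the largest such sum over $b$, or 0 if no $b$ qualifies.

We have $\hat\tau\le\tau$ and $\tau(a,a)=0$, so the relation $\tau>0$ is a strict partial order. If $a_0,\dots,a_s$ is a chain in this order and $s\ge2$, induction gives
$$\sum_{i=1}^{s}\tau(a_{i-1},a_i)\le\hat\tau(a_0,a_s).\tag{2}$$

**Definition 3.** A **profile** $P$ is a finite list of terms $(d,c)$, each with a length $d\in[0,1]$ and a weight $c\in\mathbb R$. With sums running over the terms of $P$, put
$$\operatorname{lin}(P)=\sum c\,(1-d),\qquad F_{P,\tau}(a,b)=\sum_{c>0}c\,\mathbf 1[\tau(a,b)>d]+\sum_{c<0}c\,\mathbf 1[\hat\tau(a,b)>d].$$
Let $\operatorname{val}(P,\tau)$ be the mean of $F_{P,\tau}$ over $[m]^2$. The **threshold constant** is
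$$\alpha^*=\inf_{P:\ \operatorname{lin}(P)>0}\ \sup_\tau\ \frac{\operatorname{val}(P,\tau)}{\operatorname{lin}(P)},$$
where the supremum is over templates of all sizes.

Thus a template earns the positive terms it accepts, and pays for the negative terms that transitivity can force. Note that $F_{P,\tau}(a,a)=0$.

### 2.2 A lower bound

**Lemma 4.** $\alpha^*\ge4/(3+4\sqrt3)$.

*Proof.* Let $y=0$ with probability 1/3, and otherwise draw $y$ with density $2y$ on $[0,1]$. For an independent copy $y'$, and with $x=1-d$,
$$T(d):=\Pr(y'-y>d)=\tfrac29(2x-x^2)+\tfrac49\Bigl(\tfrac23x^3-\tfrac16x^4\Bigr)=\tfrac49x-\tfrac2{27}x^2(1-x)(3-x).$$
The subtracted term is nonnegative on $[0,1]$ and vanishes at $x=0$. Its maximum is $\kappa=(2\sqrt3-3)/18$, attained at $x=(3-\sqrt3)/2$.

Fix $P$, let $\beta=\sup_\tau\operatorname{val}(P,\tau)$, and let $C$ be the total weight of the positive terms with $d<1$. Independent samples $y_1,\dots,y_m$ define a template $\tau(a,b)=\max(0,y_b-y_a)$. Since $\hat\tau\le\tau$, its expected value is at least $(1-1/m)\sum c\,T(d)$. Letting $m$ grow gives
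$$\beta\ge\tfrac49\operatorname{lin}(P)-\kappa C.$$
The template on $[2]$ whose only nonzero entry is $\tau(1,2)=1$ gives $\beta\ge C/4$. Hence $(1+4\kappa)\beta\ge\frac49\operatorname{lin}(P)$, and $1+4\kappa=(3+4\sqrt3)/9$. ∎

### 2.3 An upper bound

The next proof combines the support reduction of Motzkin and Straus (1965) with the hemisphere argument of Horn (1971).

**Lemma 5.** *For every $\xi\in(\pi,2\pi)$ we have $\alpha^*\le 1/\bigl(2-2\sin(\xi)/\xi\bigr)$. In particular, $\xi=4.5$ gives $\alpha^*<0.4108$.*

*Proof.* Let $P_n$ consist of the terms $\bigl(i/n,\ \xi\sin(\xi i/n)/n\bigr)$ for $i\in[n]$. As $n\to\infty$,
$$\operatorname{lin}(P_n)\to\int_0^1\xi\sin(\xi x)(1-x)\,dx=1-\frac{\sin\xi}{\xi}.$$
The weights are positive below length $\pi/\xi$ and negative above it. Integrating the two parts shows that $F_{P_n,\tau}\to1-\cos\phi$, uniformly over all templates, where
$$\phi=\min(\xi\tau,\ \pi,\ 2\pi-\xi\hat\tau).$$
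It remains to show that the mean of $1-\cos\phi$ is at most 1/2.

Put $G_{ab}=2-\cos\phi(a,b)-\cos\phi(b,a)$. Let $\Lambda$ be the maximum of $w^\top Gw$ over probability vectors $w$. It suffices to prove $\Lambda\le1$. Suppose that $\Lambda>1$, take a maximiser of minimal support, and restrict $G$ to that support.

The diagonal of $G$ is zero. If $G_{ab}=0$ for some $a\ne b$, the form changes linearly as mass moves between $a$ and $b$, and the support can be reduced. The support is therefore a chain $a_0,\dots,a_s$ of the order $\tau>0$. We have
$$\sum_{i=1}^s\phi(a_{i-1},a_i)+\phi(a_0,a_s)\le2\pi.\tag{3}$$
This follows from (2) when $s\ge2$, and from $\phi\le\pi$ when $s=1$.

Optimality gives $Gw=\Lambda\mathbf 1$, and $y^\top Gy\le0$ whenever $y$ has sum zero. Every vector is a multiple of $w$ plus a vector of sum zero, so $\mathbf 1\mathbf 1^\top-G/\Lambda$ is positive semidefinite. It is the Gram matrix of unit vectors $x_a$ satisfying $\sum_aw_ax_a=0$.

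For $a$ before $b$ in the chain,
$$\langle x_a,x_b\rangle=1-G_{ab}/\Lambda>1-G_{ab}=\cos\phi(a,b).$$
By (3), the closed spherical polygon through $x_{a_0},\dots,x_{a_s}$ has length less than $2\pi$. Choose two points $z,z'$ dividing it into halves of equal length. For every point $x$ of the polygon, the angles from $x$ to $z$ and to $z'$ sum to less than $\pi$. Hence $\langle x,z+z'\rangle>0$, contradicting $\sum_aw_ax_a=0$. ∎

## 3 Approximation

Templates of bounded size are nearly optimal, so an algorithm can try them all.

**Definition 6.** Fix a prime $m\ge2/\varepsilon$. The **template algorithm** first computes an optimal solution $d$ of (1). It then runs through

- all $m\times m$ matrices $t$ whose entries are $-1$ or lengths occurring in $d$, and
- a family of $O(m^2|V|)$ labellings $a:V\to[m]$ under which the labels are uniform and pairwise independent, such as affine maps over $\mathbb F_m$.

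For each choice, it accepts the pairs with $c_{uv}>0$ and $d(u,v)\le t(a_u,a_v)$, and forms their reflexive and transitive closure. It returns the best of the resulting relations that is a partial order.

*Proof of Theorem 1, part 1.* The running time is $|V|^{O(m^2)}$ times a polynomial in the input size. Let $P$ have the terms $(d(u,v),c_{uv})$, so that $\operatorname{lin}(P)$ is at least the optimum. If $\operatorname{lin}(P)=0$, the identity relation is optimal, and it is one of the candidates.

Otherwise, some template $\tau_0$ has value at least $(\alpha^*-\varepsilon/2)\operatorname{lin}(P)$. Sample $m$ of its labels independently, and let $\tau$ be the induced template on $[m]$. Passing to a sample cannot increase $\hat\tau$, so the expected value of $\tau$ is at least $(1-1/m)\operatorname{val}(P,\tau_0)$. Fix an outcome with $\operatorname{val}(P,\tau)\ge(\alpha^*-\varepsilon)\operatorname{lin}(P)$.

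Some matrix $t$ accepts exactly the positive pairs with $d(u,v)<\tau(a_u,a_v)$. These pairs form an acyclic graph, so their closure is a partial order. A negative pair $(u,v)$ in the closure is joined by a path of at least two accepted pairs. The triangle inequality and (2) then give $d(u,v)<\hat\tau(a_u,a_v)$. Averaged over the labellings, the closure therefore has value at least $\operatorname{val}(P,\tau)$. ∎

**Remark 7.** The ratio $4/(3+4\sqrt3)$ needs no enumeration. Draw independent $y_v$ as in Lemma 4, and relate $u$ to $v$ when $y_v-y_u>d(u,v)$. This relation is transitive. Return it, or the positive pairs of a uniformly random directed cut, whichever is better. The calculation in Lemma 4 gives the ratio in expectation.

## 4 Templates on a chain

Our hard instances are arranged in layers, and a solution can see the order of the layers. This section shows that the order is of no use if pairs of layers are weighted suitably. Call a template on $[L]$ **ordered** if $\tau(\ell,\ell')=0$ whenever $\ell\ge\ell'$.

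**Lemma 8.** *For every $\varepsilon>0$ there are a profile $P$, an integer $L$, and a probability distribution $W$ on the pairs $\ell<\ell'$ of $[L]$, such that $\operatorname{lin}(P)\ge1-\varepsilon$ and*
$$\sum_{\ell<\ell'}W(\ell,\ell')\,F_{P,\tau}(\ell,\ell')\le\alpha^*+\varepsilon$$
*for every ordered template $\tau$ on $[L]$. The weights of $P$ and the probabilities in $W$ are rational, and all positive terms have length less than 1.*

*Proof.* Choose $P_0$ with $\operatorname{lin}(P_0)=1$ and $\operatorname{val}(P_0,\tau)\le\alpha^*+\varepsilon/4$ for all $\tau$. Obtain $P$ by adding $1/g$ to the length of each positive term and deleting those whose length becomes at least 1. For a large integer $g$, we have $\operatorname{lin}(P)\ge1-\varepsilon/2$.

Rounding a template $\tau$ down to multiples of $1/g$ gives a template $\tau'$ with $F_{P,\tau}\le F_{P_0,\tau'}$. It suffices to prove the bound $\alpha^*+\varepsilon/2$ for $P_0$ and rounded templates. A small perturbation then makes the weights and probabilities rational.

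Suppose that no $L$ and $W$ achieve this bound. By the minimax theorem, for every $L$ there is a random rounded ordered template with $\mathbb E F_{P_0,\tau}(\ell,\ell')\ge\alpha^*+\varepsilon/2$ for all $\ell<\ell'$. Put $Y_{\ell\ell'}=(\tau(\ell,\ell'),\hat\tau(\ell,\ell'))$. This array takes values in a fixed finite set, and every increasing triple $a,b,b'$ satisfies:

(∗) If the first components of $Y_{ab}$ and $Y_{bb'}$ are positive, both components of $Y_{ab'}$ are at least their sum.

For each $n$, Ramsey's theorem provides $n$ indices such that subsets of equal size induce subarrays whose laws are within $1/n$ of each other. A subsequential limit is an infinite contractable array that retains (∗) and the bound on the expectation.

Represent this array by Fact A. Now set $Y_{ab}=f(U,U_a,U_b,U_{ab})$ for *all* distinct $a,b\in[m]$, with an independent $U_{ab}$ for each ordered pair. For distinct $a,b,b'$, the triple $(Y_{ab},Y_{bb'},Y_{ab'})$ has the law of $(Y_{12},Y_{23},Y_{13})$. So (∗) holds almost surely for all distinct triples. Let $\tau$ be the first component, with zero diagonal.

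Join $a$ and $b$ by an edge if both $\tau(a,b)$ and $\tau(b,a)$ are positive. By (∗) and $\tau\le1$, this graph has no simple path with $g+1$ edges, so it has at most $gm$ edges. This holds for every $m$, while the probability of a given edge does not depend on $m$. That probability is therefore zero.

It follows that $\tau$ is almost surely a template, with $\hat\tau$ at most the second component of $Y$. Hence $\mathbb E\operatorname{val}(P_0,\tau)\ge(1-1/m)(\alpha^*+\varepsilon/2)$. For large $m$ this contradicts the choice of $P_0$. ∎

## 5 A dictatorship test for transitive relations

We construct a set carrying $R$ partial orders, each of score close to 1. We then show that a transitive relation which singles out none of them scores at most about $\alpha^*$. Throughout, fix a small $\varepsilon>0$ and take $P,L,W$ from Lemma 8.

### 5.1 The test

Let $H$ be the total absolute weight of $P$, and put $\Gamma=(L^2+1)H$. Fix an integer $k\ge\max(4,\Gamma/\varepsilon)$. For $d\in[0,1]$, let
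$$j(d)=\lfloor(k-3)d\rfloor+2.$$
Then $2\le j(d)\le k-1$ and $|j(d)/k-d|\le2/k$.

Let $\mu_j$ be the $(j/k)$-biased measure on sets $D\subseteq[R]$, and write $\mu_j(f)$ for the mean of $f$. For functions $f_{\ell\ell'}:2^{[R]}\to[0,1]$, indexed by $\ell<\ell'$, define
$$\operatorname{score}(f)=\sum_{\ell<\ell'}\Bigl(W(\ell,\ell')\sum_{(d,c)\in P}c\,\mu_{j(d)}(f_{\ell\ell'})\;-\;H\,\mu_{k-1}(f_{\ell\ell'})\Bigr).\tag{4}$$
The absolute values of the coefficients sum to at most $\Gamma$.

Let $\zeta\le1/4$ be a small positive rational and $N$ a large integer. Put $q_\ell=\zeta^{L+1-\ell}$. For $\ell<\ell'$ and $D\subseteq[R]$, let $Q^D_{\ell\ell'}$ be the following law on pairs $X,Y\subseteq[R]\times[N]$. Independently for each element $e=(i,n)$,
$$\Pr(e\in X)=q_\ell,\qquad\Pr(e\in Y)=q_{\ell'},\qquad\Pr(e\in Y\mid e\in X)=\begin{cases}1/2&i\in D,\\1&i\notin D.\end{cases}$$

**Definition 9.** Fix a finite set of **tags**. A **point** in layer $\ell$ is a triple $(a,\ell,X)$, where $a$ is a tag and $X\subseteq[R]\times[N]$. A random point of the layer has a uniform tag and an independent $q_\ell$-biased set. The **acceptance functions** of a relation $\preceq$ on the points are
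$$A_{\ell\ell'}(D)=\Pr\bigl((a,\ell,X)\preceq(a',\ell',Y)\bigr),$$
where $a,a'$ are independent uniform tags and $(X,Y)\sim Q^D_{\ell\ell'}$.

Write $X_i=\{n:(i,n)\in X\}$. The **$i$-th dictator** is the partial order placing $(a,\ell,X)$ strictly below $(a',\ell',Y)$ when $\ell<\ell'$ and $X_i\subseteq Y_i$. Its acceptance is 1 when $i\notin D$, and at most $(1-q_1/2)^N$ otherwise. We choose $N$ after $\zeta$, so that this bound is at most $1/k$. The last term of (4) acts as a term of length 1, which contributes nothing to $\operatorname{lin}$. Hence every dictator satisfies
$$\operatorname{score}(A)\ge\operatorname{lin}(P)-3\Gamma/k\ge1-4\varepsilon.\tag{5}$$

**Definition 10.** Let $\hat f_j(S)$ denote the Fourier coefficients of $f:2^{[R]}\to[0,1]$ under $\mu_j$. A coordinate $i$ is **$M$-sensitive** for $f$ if $|\hat f_j(S)|\ge k^{-M-2}$ for some $j\in[k-1]$ and some $S\ni i$ with $|S|\le M$.

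We use two properties of this notion.

- **(S1)** At most $\sigma(M):=Mk^{2M+5}$ coordinates are $M$-sensitive, by Parseval's identity.
- **(S2)** Fixing at most $M$ coordinates, none of them $M$-sensitive, changes $\mu_j(f)$ by at most $k^{-2}$. Indeed, the characters satisfy $|\chi_S|\le k^{|S|/2}$, so the change is at most $(1+\sqrt k)^Mk^{-M-2}$.

**Theorem 11.** *There is an integer $M^*$, independent of $R$, with the following property. For every $R$ there is a $\zeta$ such that, for every $N$, every tag set and every transitive relation on the points, either $\operatorname{score}(A)\le\alpha^*+8\varepsilon$ or some $A_{\ell\ell'}$ has an $M^*$-sensitive coordinate.*

The proof takes the rest of the section.

### 5.2 From transitive relations to set families

**Definition 12.** A **system** $K$ consists of families $K_{\ell\ell'}\subseteq2^{[R]}$ for $\ell<\ell'$. It is **closed** if, for all $\ell_1<\ell_2<\ell_3$,
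$$D_1\in K_{\ell_1\ell_2},\quad D_2\in K_{\ell_2\ell_3},\quad D_3\subseteq D_1\cup D_2\quad\Longrightarrow\quad D_3\in K_{\ell_1\ell_3}.$$

We will show that the acceptance functions of a transitive relation are nearly an average of closed systems. First we join three of the pair laws into a triangle.

**Lemma 13.** *Let $\ell_1<\ell_2<\ell_3$ and $D_3\subseteq D_1\cup D_2$. There are random points $x,y,z$ in these layers, with independent uniform tags, such that the sets of $(x,y)$, $(y,z)$ and $(x,z)$ have laws $Q^{D_1}_{\ell_1\ell_2}$, $Q^{D_2}_{\ell_2\ell_3}$ and $Q^{D_3}_{\ell_1\ell_3}$. For every $g$ with values in $[0,1]$,*
$$\mathbb E\,\bigl|\,\mathbb E[g(x,y)\mid y,z]-\mathbb E[g(x,y)\mid y]\,\bigr|\le\sqrt\zeta,$$
*and the same holds with $y$ and $z$ exchanged. Moreover, for a pair $(x,z)$ drawn from any $Q^D_{\ell\ell'}$, we have $\mathbb E\bigl|\mathbb E[g(x)\mid z]-\mathbb Eg(x)\bigr|\le\sqrt\zeta$.*

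*Proof.* Draw $(Y,Z)\sim Q^{D_2}_{\ell_2\ell_3}$. The *pattern* of an element $e=(i,n)$ is $(\mathbf 1[e\in Y],\mathbf 1[e\in Z])$. Each pattern has probability at least $q_{\ell_2}/2$, except that $(1,0)$ is impossible when $i\notin D_2$.

For $s\in\{1,3\}$, put $h_s=1/2$ if $i\in D_s$ and $h_s=1$ otherwise. Let $\nu$ be the law of $(\mathbf 1[U\le h_1],\mathbf 1[U\le h_3])$ for uniform $U\in[0,1]$. It gives mass to $(1,0)$ only if $i\in D_3\setminus D_1$, in which case $i\in D_2$.

Independently for each $e$ with pattern $b$, put $e$ in $X$ with probability $q_{\ell_1}\nu(b)/\Pr(b)\le2\zeta$. Then $\Pr(e\in X)=q_{\ell_1}$, and the pattern has law $\nu$ given $e\in X$. The three pair laws are therefore as stated.

Condition on $Y$. The pairs $(\mathbf 1[e\in X],\mathbf 1[e\in Z])$ remain independent. If the first bit has mean $p$, its variance is at least $p/2$. Its conditional mean given the second bit is at most $2\zeta$, and so has variance at most $2\zeta p$. Fact B applies with $\rho^2=4\zeta$. Condition also on the tag of $y$ and average $g$ over the tag of $x$. The first inequality follows from $\operatorname{Var}g\le1/4$ and Cauchy–Schwarz.

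Conditioning on $Z$ instead gives the second inequality. The last follows in the same way, since under $Q^D_{\ell\ell'}$ the probability of $e\in X$ given the other set is at most $2\zeta$. ∎

**Lemma 14.** *For every $R$ there is a $\zeta$ such that the following holds for every $N$, tag set and transitive relation. There are independent, finitely valued random variables $\omega_1,\dots,\omega_L$ and systems $K^1,\dots,K^k$, with $K^\lambda_{\ell\ell'}$ determined by $(\omega_\ell,\omega_{\ell'})$, such that:*

1. *For all $\ell<\ell'$ and $D$, we have $\bigl|\frac1k\sum_\lambda\Pr(D\in K^\lambda_{\ell\ell'})-A_{\ell\ell'}(D)\bigr|\le3/k$.*
2. *With probability at least $1-1/k$, all the systems are closed.*

*Proof.* Put $\theta=1/(kL)$. We partition the layers into classes from the bottom up, and write $|\omega|$ for the probability of a class $\omega$ within its layer. Layer 1 is a single class.

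For a point $z$ in layer $\ell'$, a class $\omega$ in a layer $\ell<\ell'$, and $D\subseteq[R]$, let
$$T_z(\omega,D)=\Pr(x\in\omega\text{ and }x\preceq z\mid z),$$
where $(x,z)$ is drawn using $Q^D_{\ell\ell'}$. Round $\min(1,T_z(\omega,D)/|\omega|)$ down to a multiple of $\theta$. Two points of layer $\ell'$ belong to the same class if all their rounded numbers agree. Write $h(\omega,\omega',D)$ for the common number on the class $\omega'$.

By induction over the layers, the total number of classes is at most some $B=B(k,L,R)$. Choose $\zeta$ with $\sqrt\zeta\le\theta^5/(2B^3)$. Let $\omega_\ell$ be the class of an independent random point of layer $\ell$.

We have $A_{\ell\ell'}(D)=\sum_\omega\mathbb E\,T_z(\omega,D)$ and $T_z(\omega,D)\le\Pr(x\in\omega\mid z)$. By the last part of Lemma 13, truncation at 1 loses at most $B\sqrt\zeta\le\theta$ in total. Rounding loses at most $\theta$. Hence
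$$\bigl|\mathbb E\,h(\omega_\ell,\omega_{\ell'},D)-A_{\ell\ell'}(D)\bigr|\le2\theta.\tag{6}$$

Call a class *large* if its probability is at least $\theta/B$. With probability at least $1-\theta$, all the $\omega_\ell$ are large. We claim that for large classes $\omega,\omega',\omega''$ in increasing layers, and $D_3\subseteq D_1\cup D_2$,
$$h(\omega',\omega'',D_2)>0\quad\Longrightarrow\quad h(\omega,\omega'',D_3)\ge h(\omega,\omega',D_1)-\theta.\tag{7}$$

Take $x,y,z$ from Lemma 13. The event $\mathcal E=\{y\in\omega',\,z\in\omega'',\,y\preceq z\}$ has probability at least $\theta|\omega'||\omega''|\ge\theta^3/B^2$. On $\mathcal E$, transitivity gives
$$\Pr(x\in\omega,\ x\preceq y\mid y,z)\le\Pr(x\in\omega,\ x\preceq z\mid y,z).$$
Average over $\mathcal E$ and apply Lemma 13 to both sides. Some $(y,z)\in\mathcal E$ then satisfies
$$T_y(\omega,D_1)\le T_z(\omega,D_3)+2\sqrt\zeta\,B^2/\theta^3\le T_z(\omega,D_3)+\theta|\omega|.$$
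Dividing by $|\omega|$, truncating and rounding proves (7).

Finally, define
$$K^\lambda_{\ell\ell'}=\bigl\{D:\ h(\omega_\ell,\omega_{\ell'},D)\ge\lambda/k-(\ell'-\ell)\theta\bigr\}.$$
The threshold lies strictly between $(\lambda-1)/k$ and $\lambda/k$, so (6) gives the first statement. All thresholds are positive, and the threshold for $(\ell_1,\ell_3)$ is at least $\theta$ below that for $(\ell_1,\ell_2)$. So (7) gives the second statement. ∎

### 5.3 From set families to templates

**Definition 15.** A system is **additive** if, for all $\ell_1<\ell_2<\ell_3$ and $j_1,j_2,j_3\in[k-1]$ with $j_3<j_1+j_2$,
$$\mu_{j_1}(K_{\ell_1\ell_2})\ge\tfrac1k\ \text{ and }\ \mu_{j_2}(K_{\ell_2\ell_3})\ge\tfrac1k\quad\Longrightarrow\quad\mu_{j_3}(K_{\ell_1\ell_3})\ge1-\tfrac1k.$$

**Lemma 16.** *Every additive system has score at most $\alpha^*+2\varepsilon$.*

*Proof.* Let $t_{\ell\ell'}$ be the largest $j\in[k-1]$ with $\mu_j(K_{\ell\ell'})\ge1/k$, or 1 if there is none. Call a triple $\ell_1<\ell_2<\ell_3$ *active* if $t_{\ell_1\ell_2},t_{\ell_2\ell_3}\ge2$.

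Suppose that an active triple has $t_{\ell_1\ell_2}+t_{\ell_2\ell_3}\ge k$. Then $\mu_{k-1}(K_{\ell_1\ell_3})\ge1-1/k$, and the score is at most $H-H(1-1/k)\le\varepsilon$.

Otherwise, every active triple satisfies $t_{\ell_1\ell_2}+t_{\ell_2\ell_3}\le k-1$ and $t_{\ell_1\ell_3}\ge t_{\ell_1\ell_2}+t_{\ell_2\ell_3}-1$. Consequently,
$$\tau(\ell,\ell')=\min\Bigl(1,\frac{t_{\ell\ell'}-1}{k-3}\Bigr)\qquad(\ell<\ell')$$
defines an ordered template.

Consider a positive term of length $d<1$. If $\mu_{j(d)}(K_{\ell\ell'})\ge1/k$, then $t_{\ell\ell'}\ge j(d)$, so $\tau(\ell,\ell')>d$.

Consider a negative term of length $d$. If $\hat\tau(\ell,\ell')>d$, some active triple $\ell<\ell_2<\ell'$ has $t_{\ell\ell_2}+t_{\ell_2\ell'}-2>(k-3)d$. Then $t_{\ell\ell_2}+t_{\ell_2\ell'}>j(d)$, so $\mu_{j(d)}(K_{\ell\ell'})\ge1-1/k$.

The score is therefore at most $\sum W(\ell,\ell')F_{P,\tau}(\ell,\ell')+\Gamma/k$, and Lemma 8 finishes the proof. ∎

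A closed system need not be additive, as the families $\{D:i\notin D\}$ show. We prove that the systems of Lemma 14 become additive, with high probability, once a bounded set of coordinates is ignored. For a family $G$ and $I\subseteq[R]$, write
$$G[I]=\{D:D\setminus I\in G\},\qquad G^\circ=\{D:\text{all subsets of }D\text{ belong to }G\}.$$
The two operations commute. Applying $[I]$ to every family of a closed system gives a closed system.

Let $\eta$ be the constant of Fact C for $a=b=1/(2k)$.

**Lemma 17.** *There are $M$ and $\gamma_0>0$, depending only on $k$, with the following property. If $G$ is downward closed, $j\in[k-1]$ and $\mu_j(G)\le1-1/k$, then there is a set $J=J_j(G)$ of at most $M$ coordinates such that:*

1. $\Pr(D\cup J\in G)<\eta$ *for* $D\sim\mu_{j+1/2}$.
2. $\mu_{j+1/2}(G[\{i\}])\ge\mu_{j+1/2}(G)+\gamma_0$ *for every* $i\in J$.

*Proof.* By Fact D and the mean value theorem, the complement of $G$ has total influence at most $2k$ under some $\mu_{j'}$ with $j\le j'\le j+1/2$. Its measure there is at least $1/k$. It is within $\gamma$ of a family $G'$ depending on a set $J$ of at most $M$ coordinates, where we choose $\gamma<1/k$ so that $\gamma/(1/k-\gamma)\le\eta/4$.

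The conditional probability of $G$ given $G'$ is at most $\eta/4$. The same therefore holds given some assignment to $J$. Since $G$ is downward closed, $\Pr(D\cup J\in G)\le\eta/4$ for $D\sim\mu_{j+1/2}$.

Now remove elements from $J$ one at a time, as long as a removal raises this probability by at most $\eta/(4M)$. The final set satisfies the first statement. For each remaining $i$, the set $D\cup J$ lies in $G[\{i\}]\setminus G$ with probability more than $\eta/(4M)$. The law of $D\cup J$ is that of $D$ conditioned on $J\subseteq D$, an event of probability at least $k^{-M}$. Since $G\subseteq G[\{i\}]$, the second statement holds with $\gamma_0=k^{-M}\eta/(4M)$. ∎

When $\mu_j(G)>1-1/k$, we put $J_j(G)=\emptyset$.

**Lemma 18.** *There is an integer $M^*$, depending only on $k$ and $L$, with the following property. For the systems of Lemma 14 there is a fixed set $I$ with $|I|\le M^*$ such that each $K^\lambda[I]$ is additive with probability at least $1-2/k$.*

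*Proof.* Choose $\gamma_1>0$ with $L^3k\,\sigma(M)\sqrt{\gamma_1}\le1/k$. Start with $I=\emptyset$. As long as some $i,\lambda,j,\ell,\ell'$ satisfy
$$\Pr\bigl(i\in J_j(K^\lambda_{\ell\ell'}[I]^\circ)\bigr)>\gamma_1,$$
add $i$ to $I$. Consider the potential
$$\sum_{\lambda,\,j,\,\ell<\ell'}\mathbb E\,\mu_{j+1/2}\bigl(K^\lambda_{\ell\ell'}[I]^\circ\bigr)\le k^2L^2.$$
No family in this sum shrinks when $I$ grows. By Lemma 17, each step raises the potential by at least $\gamma_0\gamma_1$. The process stops with $|I|\le M^*:=\lceil k^2L^2/(\gamma_0\gamma_1)\rceil$.

Fix $\lambda$, a triple $\ell_1<\ell_2<\ell_3$, and $j_3$. Let $G_1,G_2,G_3$ be the families of $K^\lambda[I]$ at $(\ell_1,\ell_2)$, $(\ell_2,\ell_3)$ and $(\ell_1,\ell_3)$. Put $J=J_{j_3}(G_3^\circ)$. A *collision* is a coordinate of $J$ that is $M$-sensitive for both $G_1$ and $G_2$.

Let $b_i$ and $b'_i$ be the probabilities that $i$ is $M$-sensitive for $G_1$ and for $G_2$. The three events making $i$ a collision depend on the three different pairs among the independent variables $\omega_{\ell_1},\omega_{\ell_2},\omega_{\ell_3}$. For functions of this form, Cauchy–Schwarz gives $\mathbb E[f_1f_2f_3]\le\|f_1\|_2\|f_2\|_2\|f_3\|_2$. By (S1), a collision exists with probability at most
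$$\sum_i\sqrt{\gamma_1b_ib'_i}\le\sqrt{\gamma_1}\,\sigma(M).$$
Take a union bound over the triples and $j_3$. With probability at least $1-2/k$, the system $K^\lambda[I]$ is closed and has no collision. We show that it is then additive.

Suppose instead that $\mu_{j_1}(G_1),\mu_{j_2}(G_2)\ge1/k$ and $\mu_{j_3}(G_3)<1-1/k$, where $j_3<j_1+j_2$. Since there is no collision, we can write $J=J'\cup J''$, with no element of $J'$ being $M$-sensitive for $G_1$ and no element of $J''$ being $M$-sensitive for $G_2$.

Draw $s,s'$ as in Fact C, with resampling probability $1/(2k)$, and set
$$D_1=\{i:s_i\le j_1\},\qquad D_2=\{i:s'_i>k-j_2\}.$$
These sets have laws $\mu_{j_1}$ and $\mu_{j_2}$. By (S2), the events $D_1\cup J'\in G_1$ and $D_2\cup J''\in G_2$ each have probability at least $1/(2k)$. By Fact C, they hold together with probability at least $\eta$. When they do, closedness gives $D_1\cup D_2\cup J\in G_3^\circ$.

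The coordinates belong to $D_1\cup D_2$ independently, each with probability at least
$$\Bigl(1-\frac1{2k}\Bigr)\frac{j_3+1}{k}\ge\frac{j_3+1/2}{k}.$$
Since $G_3^\circ$ is downward closed, Lemma 17 shows that $D_1\cup D_2\cup J\in G_3^\circ$ has probability less than $\eta$. This is a contradiction. ∎

*Proof of Theorem 11.* Take $\zeta$ from Lemma 14, and $M^*$ and $I$ from Lemma 18. By Lemmas 16 and 18, each $K^\lambda[I]$ has expected score at most $\alpha^*+2\varepsilon+2\Gamma/k\le\alpha^*+4\varepsilon$. By Lemma 14, the functions $D\mapsto A_{\ell\ell'}(D\setminus I)$ then have score at most $\alpha^*+7\varepsilon$. If no $A_{\ell\ell'}$ has an $M^*$-sensitive coordinate, (S2) shows that this score differs from $\operatorname{score}(A)$ by at most $\varepsilon$. ∎

## 6 Hardness of approximation

We now combine the test with a unique game. The instance consists of blocks of elements, called clouds, and every weighted pair joins two clouds. A solution could try to choose a separate dictator for each copy of the test. To prevent this, we arrange for a typical pair of clouds to occur in many copies.

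### 6.1 The reduction

Put $\gamma_2=k^{-M^*-2}$ and
$$\gamma_3=\frac{\varepsilon\gamma_2}{2\Gamma L^2\sigma(M^*+1)}.$$
Choose integers $\Delta>8/\gamma_3^2$ and $t\ge4\Delta/\gamma_3^2$. Then choose $\delta<\gamma_3^2/8$ with $\Delta t\delta\le\varepsilon/\Gamma$. Take a unique game with this $\delta$, with alphabet $[r]$ and left vertex set $\mathcal U$. Identify $[R]$ with $[r]^t$. Choose $\zeta$ by Theorem 11, and $N$ as in Section 5.1.

The elements of the instance are the triples $(u,\ell,X)$ with $u\in\mathcal U^t$, $\ell\in[L]$ and $X\subseteq[R]\times[N]$. We call $u$ the **cloud** of the element.

A random **star** is obtained by choosing a right vertex with probability proportional to its degree, and then $\Delta$ independent uniform edges at that vertex. A **frame** $\Phi$ consists of $t$ independent stars. We use the tag set $[\Delta]^t$, so a tag $a$ selects one edge from each star. The left endpoints of the selected edges form a cloud $u_a$, and their permutations form a permutation $\pi_a$ of $[r]^t$.

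Each frame thus maps the points of the test to elements of the instance:
$$(a,\ell,X)\mapsto(u_a,\ell,\pi_aX),$$
where $\pi_a$ acts on the first factor of $[R]\times[N]$. A preorder on the instance pulls back to a transitive relation on the points. Let $A^\Phi$ be its acceptance functions.

The quantity $\mathbb E_\Phi\operatorname{score}(A^\Phi)$ is a rational linear combination of indicators $\mathbf 1[x\preceq y]$ for distinct elements $x,y$. Its coefficients are the values of our instance. All parameters are constants, so the construction takes polynomial time.

### 6.2 Analysis

**Lemma 19.** *If the game has value at least $1-\delta$, some partial order has value at least $1-6\varepsilon$.*

*Proof.* An optimal labelling gives each cloud $u$ a label $i(u)\in[r]^t$. Place $(u,\ell,X)$ strictly below $(u',\ell',Y)$ when $\ell<\ell'$ and $X_{i(u)}\subseteq Y_{i(u')}$. This is a partial order.

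With probability at least $1-\Delta t\delta$, all edges of the frame are satisfied. The order then pulls back to the dictator given by the labels of the $t$ right vertices. By (5), its value is at least $1-4\varepsilon-2\Gamma\Delta t\delta\ge1-6\varepsilon$. ∎

**Lemma 20.** *If the game has value at most $\delta$, every preorder has value at most $\alpha^*+9\varepsilon$.*

*Proof.* Suppose that some preorder has a larger value. By Theorem 11, with probability at least $\varepsilon/\Gamma$ over $\Phi$, some $A^\Phi_{\ell\ell'}$ has an $M^*$-sensitive coordinate. Choose one and call it $i(\Phi)$. For the other frames, choose $i(\Phi)$ arbitrarily.

*Guessing from a pair of clouds.* The function $A^\Phi_{\ell\ell'}$ is the mean of the functions $A^{\Phi,a,a'}_{\ell\ell'}$ obtained by fixing the two tags. Their Fourier coefficients have absolute value at most 1. So a coefficient of absolute value at least $\gamma_2$ in the mean has absolute value at least $\gamma_2/2$ for a fraction at least $\gamma_2/2$ of the tag pairs. For these pairs, $i(\Phi)$ is $(M^*+1)$-sensitive for $A^{\Phi,a,a'}_{\ell\ell'}$.

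For clouds $u,u'$ and a permutation $\rho$ of $[R]$, consider the functions
$$D\mapsto\Pr_{(X,Y)\sim Q^D_{\ell\ell'}}\bigl((u,\ell,X)\preceq(u',\ell',\rho Y)\bigr),\qquad\ell<\ell'.$$
Together they have at most $L^2\sigma(M^*+1)$ coordinates that are $(M^*+1)$-sensitive. Let $g(u,u',\rho)$ be a uniformly random one of them, or an arbitrary coordinate if there are none.

For $(u,u',\rho)=(u_a,u_{a'},\pi_{a'}\pi_a^{-1})$, the displayed function evaluated at $\pi_aD$ equals $A^{\Phi,a,a'}_{\ell\ell'}(D)$. We can therefore fix $g$ so that
$$\Pr_{\Phi,a,a'}\bigl(g(u_a,u_{a'},\pi_{a'}\pi_a^{-1})=\pi_a\,i(\Phi)\bigr)\ge\gamma_3.\tag{8}$$

*Isolating one star.* Choose $h\in[t]$ uniformly, and draw the tags conditioned on $a_h=a'_h$. Relative to independent tags, the resulting law has density $(\Delta/t)\,|\{h:a_h=a'_h\}|$. This density has mean 1 and variance at most $\Delta/t\le\gamma_3^2/4$. Hence, for some $h$, the event in (8) has probability at least $\gamma_3/2$ given $a_h=a'_h$.

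Fix the stars and tag entries in all other positions so that this bound is retained. What remains random is one star and a uniform edge $e$ in it. The $h$-th factor of $\pi_{a'}\pi_a^{-1}$ is the identity, and both clouds have the left endpoint of $e$ in position $h$.

The $h$-th component of the guess thus depends only on the left endpoint of $e$. It defines a labelling of $\mathcal U$. The $h$-th component of $i(\Phi)$ depends only on the star.

*Decoding.* Let each edge *suggest* the label of its right endpoint that would satisfy it under this labelling of $\mathcal U$. We have shown that, in a random star, the most common suggestion comes from an expected fraction at least $\gamma_3/2$ of the edges. By Jensen's inequality, two edges drawn from the star with replacement suggest the same label with probability at least $\gamma_3^2/4$.

The two draws use the same position of the star with probability $1/\Delta$. Otherwise they are independent edges at the right vertex. They then agree with probability at most the largest fraction of that vertex's edges making a common suggestion. The mean of this fraction is at most the value of the game. Thus
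$$\gamma_3^2/4\le1/\Delta+\delta<\gamma_3^2/4,$$
a contradiction. ∎

*Proof of Theorem 1, part 2.* By Lemmas 19 and 20, under the conjecture it is NP-hard to achieve any ratio above $(\alpha^*+9\varepsilon)/(1-6\varepsilon)$. This tends to $\alpha^*$ as $\varepsilon\to0$. Both Lemma 19 and the template algorithm produce partial orders, so the two parts of the theorem also hold for partial orders. ∎

## 7 Summary and future work

Rounding the basic linear program with templates achieves every ratio below $\alpha^*$. Under the Unique Games Conjecture, every ratio above $\alpha^*$ is NP-hard. The constant lies between $0.4028$ and $0.4108$, compared with the earlier guarantee of $0.25$.

Three questions remain:

- What is the exact value of $\alpha^*$? We do not know whether Lemma 5, optimised over $\xi$, is tight.
- Can $\alpha^*-\varepsilon$ be achieved in time $f(\varepsilon)$ times a fixed polynomial in the input size?
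- What is the threshold when every value is $-1$ or $1$? Our reduction uses general weights.
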